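# Optimization with additional variables for algorithms of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a linear program, possibly of exponential size, can be solved for every right-hand side in time $T$ with $q$ comparisons. Jüttner showed that it can still be solved in time $O(Tq^k)$ after adding a fixed number $k$ of variables, provided that the algorithm is *linear* in the right-hand side. We replace linearity by a degree bound. If the algorithm returns basic dual solutions, computes only rational functions of degree at most $D$ in the new variables, and makes at most $r$ nonlinear comparisons, then
$$O\Big(Tq^k(r+1)^{\binom{k-1}{2}}D^{O(k^3)}\Big)$$
arithmetic operations suffice. For fixed $D$ this equals Jüttner's bound when $k\le 2$ or $r$ is bounded, and it is always $O(Tq^{\binom k2+1})$. Toledo's nonlinear parametric search gives the exponent $2^k-1$ for the same problem.

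## 1 Introduction

Megiddo's parametric search [10] finds an optimal parameter by running an algorithm on it before its value is known. Each comparison of the algorithm becomes a question about the position of the optimum. If the algorithm is *linear*, that is, if every number it computes is an affine function of the parameters, then the question is on which side of a hyperplane the optimum lies. It can be answered by solving a problem of smaller dimension.

Cohen and Megiddo [5] and Norton, Plotkin and Tardos [14] developed this method for any fixed dimension. The latter authors used it to add $k$ variables to a linear program in time $O(Tq^{k+1})$. Jüttner saved a factor $q$.

**Theorem 1.1 (Jüttner [8]).** *Let $\max\{cx:Ax\le w\}$ be solvable for every $w$ by an algorithm that is linear in $w$, takes time $T$ and makes $q$ comparisons. If $B$ has a fixed number $k$ of columns, then $\max\{cx+dy:Ax+By\le b\}$ and its dual can be solved in time $O(Tq^k)$.*

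Explicitly given linear programs can now be solved in strongly polynomial time, by a 2026 result of OpenAI and its improvement by Li, Tang and Fang [9]. Theorem 1.1, however, does not need the matrix $A$ to be written out, and neither do our results.

The hypothesis of linearity fails as soon as the algorithm compares two ratios, or two Euclidean lengths, that depend on $w$. The best general bound we know for such algorithms is the following; see also the survey [1].

**Theorem 1.2 (Toledo [17]).** *Let a piecewise polynomial concave function of a fixed number $k$ of variables be evaluated in time $T$ by an algorithm whose $q$ comparisons test polynomials of bounded degree. Then it can be maximized in time $O(Tq^{2^k-1})$. If the comparisons come in $\tau$ parallel batches, then $q$ can be replaced by $\tau\log 2q$.*

Our main result, Theorem 3.1, extends Theorem 1.1 to algorithms of degree $D$ that return basic dual solutions, with the running time stated in the abstract. For fixed $D$, linearity can thus be dropped at no asymptotic cost when there are one or two additional variables. In any fixed dimension, a bounded number of nonlinear comparisons is also free. When $D$ is fixed and all comparisons may be nonlinear, the exponents of $q$ compare as follows.

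| $k$ | 1 | 2 | 3 | 4 | 5 | general |
|---|---|---|---|---|---|---|
| Theorem 1.2 | 1 | 3 | 7 | 15 | 31 | $2^k-1$ |
| Theorem 3.1 | 1 | 2 | 4 | 7 | 11 | $\binom k2+1$ |

Section 4 obtains the same exponent for batched comparisons and for additional constraints. Our results concern linear programs, so they do not cover all the functions of Theorem 1.2. We count arithmetic operations and make no claim about bit lengths.

The difficulty is that a nonlinear comparison defines a curved surface. The points of this surface that are still candidates for the optimum form a disconnected set, and different components may follow different computation paths. We follow all these paths together, while keeping the candidates inside a polyhedron with boundedly many facets. This bounds the number of components, and hence the number of paths.

Several ingredients come from earlier work. Fernández-Baca [6] followed multiple computation paths in nonlinear parametric search to obtain a speed-up of Cole's type. Enclosing an unknown point in a cell of bounded complexity is familiar from point location [12], and our cells are the prisms of vertical decomposition [3]. Recursing on flats and combining their dual solutions is taken from [8].

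## 2 Algorithms of bounded degree

We consider the problem
$$\max\{cx+dy:\ Ax+By\le b\},\qquad y\in\mathbb R^k, \tag{1}$$
and call $\max\{cx:Ax\le w\}$ the *basic problem*. We assume that $zA=c$ has a nonnegative solution, so the basic problem is never unbounded.

The machine performs the four arithmetic operations and sign tests on real numbers at unit cost. It cannot round or extract roots, and real numbers affect its control flow only through sign tests. A row of $(B,b)$ can be read in constant time, and vectors are returned as lists of their nonzero entries. Let $K$ be the field generated by the input and the constants of the program. Objects said to be *over $K$* have their coefficients stored as ordinary machine numbers.

**Definition 2.1.** An algorithm $\mathcal A$ **solves the basic problem** if for every real $w$ it returns either

- an optimal $x$ together with an optimal vertex $z$ of $\{z\ge0:zA=c\}$, or
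- a vector $z$ on an extreme ray of $\{z\ge0:zA=0\}$ with $zw<0$.

The requirement that $z$ be basic is not made in [8]. We use it only to know that, up to scaling of rays, there are finitely many possible vectors $z$.

Run $\mathcal A$ on $w=b-By$. Once the outcomes of the sign tests are fixed, each computed number is a rational function of $y$. A *comparison* is a sign test of a nonconstant function. It is *nonlinear* if the function is not affine.

**Definition 2.2.** The algorithm has **type** $(T,q,r,D)$ if every such run takes at most $T$ steps, makes at most $q$ comparisons of which at most $r$ are nonlinear, and computes only functions whose numerator and denominator in lowest terms have degree at most $D$.

We assume that these bounds are known, that $1\le q\le T$, and that $r\le q$. Linear algorithms have $r=0$ and $D=1$. Implied constants may depend on $k$, except for those in exponents, which are absolute. We write $O^*(t)$ for $O(tD^{O(k^2)})$ and put
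$$N:=\binom{2D+k}{k},\qquad Q:=qN,\qquad \rho:=(r+1)N .$$

Problem (1) asks for the supremum $f^*$ of
$$f(y):=dy+\max\{cx:Ax\le b-By\}.$$
Here $f(y)=-\infty$ if the system is infeasible, and the other points form the *domain* of $f$.

**Definition 2.3.** A **cut tree** for $f$ is a decision tree whose inner nodes branch on the sign of a polynomial over $K$, called a *test*. Each leaf that is reached by some point carries an affine function over $K$ of one of two kinds.

- A *value cut* $\ell$ satisfies $\ell\ge f$ everywhere, and $\ell(v)=f(v)$ for every $v$ reaching the leaf.
- A *domain cut* $g\not\equiv0$ satisfies $g\ge0$ on the domain of $f$, and $g(v)\le0$ for every $v$ reaching the leaf.

We construct such a tree by symbolic perturbation, as in [18].

**Lemma 2.4.** *If $\mathcal A$ solves the basic problem and has type $(T,q,r,D)$, then $f$ has a cut tree with tests of degree at most $2D$. The path of any point contains at most $Q$ tests, of which at most $\rho$ are not affine. Its tests and its leaf can be generated successively from the outcomes in total time $O^*(T)$. The cuts have the forms*
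$$\ell(y)=dy+z(b-By),\quad z\ge0,\ zA=c;\qquad\quad g(y)=z(b-By),\quad z\ge0,\ zA=0. \tag{2}$$
*The same holds for the restriction of $f$ to any flat over $K$.*

*Proof.* Let $\theta=2D+1$ and $v_\varepsilon=v+(\varepsilon,\varepsilon^{\theta},\dots,\varepsilon^{\theta^{k-1}})$. On input $v$, the tree simulates $\mathcal A$ at $v_\varepsilon$ for small $\varepsilon>0$, holding each number as a rational function of $y$. A fraction $a/a'$ is reduced by solving the linear system $a\bar a'=a'\bar a$ with $\deg\bar a\le D$ and with $\bar a'\neq0$ of least degree. Each step therefore costs $O^*(1)$.

To test $a/a'$, put $p=aa'$. If $p\equiv0$, the outcome is zero. Otherwise the Taylor coefficients $\partial^\alpha p(v)/\alpha!$ multiply distinct powers of $\varepsilon$ in $p(v_\varepsilon)$. Their signs determine the sign of $p(v_\varepsilon)$ for small $\varepsilon$, and this sign is nonzero. The tree tests the nonconstant polynomials among the $\partial^\alpha p$. There are at most $N$ of them, and only one if $p$ is affine. By induction on the steps, the simulation agrees with the true run at $v_\varepsilon$ for all small $\varepsilon$.

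Every tested function that is not identically zero is nonzero at $v_\varepsilon$. So $\mathcal A$ follows the same path on a ball around $v_\varepsilon$. If the output $z$ is a ray, divide it by one of its positive entries. Then $z$ is continuous on the ball and takes finitely many values. Its entries are therefore constant rational functions, and can be read off.

Label the leaf according to (2). Weak duality gives $\ell\ge f$, or $g\ge0$ on the domain. In the first case $f(v_\varepsilon)=\ell(v_\varepsilon)$. The set $\{(y,t):t\le f(y)\}$ is a polyhedron, hence closed, so $f(v)=\ell(v)$. In the second case $g(v_\varepsilon)<0$, so $g\not\equiv0$ and $g(v)\le0$.

For a flat, substitute an affine parametrization for $y$. The reduced denominators in the run at a point do not vanish at that point, so the substitution is defined. It increases none of $T,q,r,D$. □

We shall use five standard facts.

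**(F1)** A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{n-1}$ connected components [13].

**(F2)** Consider a prenex formula with $n$ polynomial conditions of degree at most $e$, at most one free variable, and $\omega\le2$ blocks of $O(k)$ quantified variables. An equivalent quantifier-free formula can be computed with $(2ne)^{O(k^\omega)}$ operations on the coefficients. The number and the degrees of its polynomials obey the same bound [15].

**(F3)** Let $E\subseteq\mathbb R$ be a field. The real roots of a polynomial of degree $n$ over $E$ can be encoded and ordered with $n^{O(1)}$ operations in $E$. For such a root $\alpha$, an arithmetic operation or sign test in $E(\alpha)$ costs $n^{O(1)}$ operations in $E$. Elements are stored as quotients of polynomials of degree less than $n$ in $\alpha$, so no factorization is needed [2, Chapter 10].

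**(F4)** If a polynomial $p$ does not vanish identically on an irreducible complex variety $X$, then the irreducible components of $X\cap\{p=0\}$ have dimension $\dim X-1$ and total degree at most $\deg p\cdot\deg X$ (Bézout's inequality, see [7]).

**(F5)** A linear program with a fixed number of variables can be solved in linear time, together with a basic optimal dual solution when an optimum exists [11, 16].

## 3 Removing the additional variables

**Theorem 3.1.** *Let $k\ge1$ be fixed. Suppose that an algorithm of type $(T,q,r,D)$ solves the basic problem in the sense of Definition 2.1. Then in time*
$$O\Big(Tq^k(r+1)^{\binom{k-1}{2}}D^{O(k^3)}\Big)$$
*one can find optimal primal and dual solutions of (1), or determine that (1) is infeasible, or that it is unbounded.*

*Proof.* Fix the tree of Lemma 2.4. From now on, a *value cut* is any convex combination of value cuts of leaves plus a nonnegative combination of domain cuts of leaves. A *domain cut* is any nonnegative combination of domain cuts of leaves with some positive coefficient. Value cuts still satisfy $\ell\ge f$, and domain cuts are still nonnegative on the domain.

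Let $F\subseteq\mathbb R^k$ be a $j$-dimensional flat, given by direction vectors over $K$ and a base point over a real field $E\supseteq K$. By induction on $j$ we construct the following procedure.

> **Clear**$(F)$ either establishes $f^*=+\infty$, which ends the whole computation, or returns a cut that is constant on $F$. The constant is at most $f^*$ for a value cut, and at most $0$ for a domain cut. The cut is a combination, with coefficients in $K$, of at most $(j+1)!$ leaf cuts.

For $j=0$ we return the cut at the leaf reached by the point $F$. Let $j\ge1$, and let $y_1,\dots,y_j$ be the coordinates on $F$. Write $\pi$ for the projection to the first $\min(j,2)$ of them.

**The search region.** Each call of Clear keeps its own set $S$ of cuts and its own number $\beta\le f^*$. Initially $S=\emptyset$ and $\beta=-\infty$, and both only grow. For $S'\subseteq S$ put
$$H(S'):=\{y\in F:\ \ell(y)>\beta\text{ and }g(y)>0\text{ for all value cuts }\ell\text{ and domain cuts }g\text{ in }S'\}.$$
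The goal is to make $G:=H(S)$ empty. Whenever we notice that it is empty, we skip to the paragraph "Finishing Clear".

Since $G$ may have many facets, we enclose it in a simpler set. A *prism* is defined by at most one strict lower bound and one strict upper bound on each $y_i$, both affine in $y_1,\dots,y_{i-1}$. We maintain

- a prism $\Delta\supseteq G$, initially $F$;
- a set $\Pi\subseteq S$ of at most ten cuts that, on $F$, depend only on $\pi(y)$, initially empty;
- a value cut $\ell_0\in S$, initially the dummy function $+\infty$.

Then
$$R:=\Delta\cap H(\Pi\cup\{\ell_0\})$$
contains $G$ and is defined by at most $2k+11$ strict affine inequalities. No operation below enlarges $R$.

To *consult* a proper subflat $F'$ of $F$ means to call Clear$(F')$ and add the returned cut $h$ to $S$. If $h$ is a value cut whose value on $F'$ exceeds $\beta$, we also raise $\beta$ to that value. Afterwards $H(\{h\})$ is either empty or an open halfspace of $F$ disjoint from $F'$.

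**Claim 3.2 (Split subroutine).** *Let $h$ be an affine function on $F$ with linear part over $K$ and constant term in $E$. By consulting at most $j$ hyperplanes, we can shrink $\Delta$ to a prism containing $G$ on which $h$ has a known constant sign.*

*Proof.* Assume that $h$ is not constant, and consult $\{h=0\}$. The resulting halfspace lies on one side of this hyperplane, so we may assume that $h>0$ on $G$.

We now insert this inequality into $\Delta$. Let $y_i$ be its last variable, and suppose by symmetry that it reads $y_i>\lambda$. If $\Delta$ has no lower bound on $y_i$, add it. Otherwise let $y_i>\lambda'$ be the present bound. If $\lambda-\lambda'$ is constant, keep the stronger bound.

If $\lambda-\lambda'$ is not constant, consult $\{\lambda=\lambda'\}$ to learn which of the two is larger on $G$. Keep that bound, and insert the learned inequality between $\lambda$ and $\lambda'$ in the same way. These two inequalities imply the discarded bound. The learned inequality involves only $y_1,\dots,y_{i-1}$, so there are at most $j$ consultations in all. □

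**Claim 3.3 (Remove subroutine).** *Given a point $u\in\pi(F)$, we can make $R$ disjoint from $\pi^{-1}(u)$ by consulting at most two fibres of $\pi$.*

*Proof.* Consult $\pi^{-1}(u)$. The returned cut is constant on this fibre, hence on every fibre, and we add it to $\Pi$. Now $R$ misses the fibre. It remains to restore $|\Pi|\le10$.

The set $\Omega=\pi(H(\Pi))$ is an open interval or an open convex polygon. If it is empty, so is $G$. Otherwise delete redundant cuts from $\Pi$ one at a time. If eleven remain, then $\Omega$ has eleven edges and at least ten vertices.

Choose ten vertices. Any three 7-element subsets of them have a common element. By Helly's theorem, some point $u'$ lies in the convex hull of every 7-element subset, and we find it by a linear program of constant size. Every closed halfplane containing $u'$ contains at least four vertices of $\Omega$.

Consult $\pi^{-1}(u')$. Unless $G$ becomes empty, the new cut defines an open halfplane $U$ that misses $u'$. At least four vertices lie outside $U$, and the vertices outside $U$ are cyclically consecutive. At most one cyclically consecutive pair of vertices is not an edge of $\Omega$, so at least two edges miss $U$.

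If $\Omega\cap U$ is empty, so is $G$. Otherwise it is described by the new inequality and at most nine old ones, and we keep only the corresponding cuts. If the consultation raised $\beta$, they describe a subset of $\Omega\cap U$. Thus $R$ has not grown. □

**Sweeping an algebraic set.** Let $P$ be a linearly independent set of polynomials of degree at most $2D$ on $F$, and let $Z(P)$ be their common real zero set. The next subroutine makes
$$W:=R\cap Z(P)$$
empty. The symbol $W$ always refers to the current $R$.

If $R=\{h_1>0,\dots,h_n>0\}$, then $W$ is a union of components of $Z(P)\cap\{\prod h_i\ne0\}$. The latter set is homeomorphic to $\{(y,t):y\in Z(P),\ t\prod h_i(y)=1\}$. By (F1), there is a number $M=O(D^{k+1})$ that bounds the number of components of every such $W$, and of every such $Z(P)$.

Give each affine test of the tree length $1/Q$, and each other test length $1/\rho$. Here "affine" refers to the polynomial on $\mathbb R^k$, before restriction to $F$. Let $e(\nu)$ be the total length of the tests from the root down to and including an inner node $\nu$.

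**Sweep**$(P)$ keeps a list of nodes, initially the root alone.

1. While the list contains an inner node, choose one, $\nu$, with the smallest $e(\nu)$. Let $p$ be its test, restricted to $F$.
   - (a) Apply Remove to $\pi(v)$ for every isolated point $v$ of $Z(P\cup\{p\})$.
   - (b) If $p$ vanishes at some but not all points of $W$, call Split$(p)$ when the test is affine, and Sweep$(P\cup\{p\})$ otherwise.
   - (c) Replace $\nu$ by its children. Delete all listed nodes that no point of $W$ reaches.
2. Add the cut of each listed leaf to $S$. For a domain cut $g$, call Split$(g)$; if the resulting sign is not positive, then $G$ is empty. For a value cut $\ell$, call Split$(\ell-\ell_0)$ and let $\ell_0$ be the smaller of the two on $\Delta$. If $\ell_0$ is still the dummy, simply put $\ell_0:=\ell$.
3. Let $\varphi$ be the minimum of the value cuts in $\Pi\cup\{\ell_0\}$. Let $V$ be the part of $\Delta\cap Z(P)$ where the domain cuts in $\Pi$ are positive, so that $W=\{v\in V:\varphi(v)>\beta\}$. If $W\ne\emptyset$, put $\beta:=\sup_V\varphi$. If this is infinite, report $f^*=+\infty$.

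**Claim 3.4.** *The list has at most $M$ nodes after each execution of (c), and at most $N+1$ calls of Sweep are nested. Sweep preserves $\beta\le f^*$, and $W$ is empty when it returns.*

*Proof.* In a recursive call, $p$ does not vanish identically on $Z(P)$. So it is linearly independent of $P$. This bounds the nesting, and lets us assume the claim for recursive calls.

We maintain that each point of $W$ reaches exactly one listed node, and that this node is locally constant on $W$. Shrinking $W$ preserves this property. After (b), the polynomial $p$ is either identically zero or nowhere zero on $W$. Its sign is then locally constant, so (c) also preserves the property. Hence the list has no more nodes than $W$ has components.

Let $v\in W$ after Step 2. The listed domain cuts are positive on $\Delta$, so $v$ reaches a leaf with a value cut $\ell$. Therefore
$$\varphi(v)\le\ell_0(v)\le\ell(v)=f(v)\le f^*.$$
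If $W\neq\emptyset$, then $\sup_V\varphi=\sup_W\varphi$. So Step 3 raises $\beta$ to a value at most $f^*$, and it leaves $W$ empty. □

**Finishing Clear.** Clear calls Sweep$(\emptyset)$, after which $G$ is empty. Let $h_i$ range over the functions $g$ and $\ell-\beta$ given by $S$, omitting the latter if $\beta=-\infty$. The linear program
$$\max\{t:\ y\in F,\ t\le h_i(y)\text{ for all }i\}$$
has optimum at most $0$. By (F5) we find a basic optimal dual solution $\mu$. It has at most $j+1$ nonzero entries, they sum to $1$, and $\sum\mu_ih_i$ is a nonpositive constant on $F$. The entries are determined by their support and by the linear parts of the $h_i$, so we can recompute them over $K$.

Apply the weights $\mu_i$ to the cuts themselves. If the value cuts have total weight $\sigma>0$, division by $\sigma$ gives a value cut whose constant on $F$ is at most $\beta\le f^*$. Otherwise we obtain a domain cut whose constant is at most $0$. This completes Clear.

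**The optimum and the dual solution.** Call Clear$(\mathbb R^k)$. Unless it reports unboundedness, it returns a constant cut.

If this is a value cut, then it is at least $f$ everywhere and at most $f^*$, so it equals $f^*$. Written in the form (2), it gives $z\ge0$ with $zA=c$, $zB=d$ and $zb=f^*$. This is an optimal dual solution.

Otherwise the cut is $\sum\mu_ig_i$, with leaf cuts $g_i$ and all $\mu_i>0$. If it is negative, it gives a Farkas certificate for (1). So does a constant $g_i$, which must be negative by Definition 2.3.

In the remaining case $\sum\mu_ig_i\equiv0$, and the domain of $f$ lies in the hyperplane $\{g_1=0\}$. We start again on this hyperplane, with its own cut tree. This happens at most $k$ times, and in dimension zero one run of $\mathcal A$ suffices.

Unless the problem is unbounded, the restart yields a function $h$ of one of the forms (2) that is constant on $\{g_1=0\}$, with value $f^*$ or a negative value respectively. Thus $h=\mathrm{const}+\gamma g_1$ for some $\gamma\in K$. Both $g_1$ and $-g_1=\sum_{i>1}(\mu_i/\mu_1)g_i$ are domain cuts. Hence $h-\gamma g_1$ has the same form as $h$ and is constant on $\mathbb R^k$. It gives the dual solution or the Farkas certificate.

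**The primal solution.** Let $f^*$ be finite, and let $Y$ be the nonempty polyhedron of maximizers of $f$. Define $f_\pm(y)=\pm y_1$ on $Y$, and $f_\pm(y)=-\infty$ elsewhere.

On any flat, a cut tree for $f$ gives one for $f_\pm$. At each leaf with a value cut $\ell$, add the affine test $\ell-f^*$. If the outcome is negative, use the domain cut $\ell-f^*$. Otherwise use the value cut $\pm y_1$.

The computation of $f^*$ above used only cut trees, so we can compute both suprema, and hence the closed interval $\{y_1:y\in Y\}$. Fix $y_1$ at a finite endpoint, or at $0$ if there is none, and continue with the next coordinate. After $2k$ optimizations we have a point of $Y$ over $K$. One more run of $\mathcal A$ supplies $x$.

**Counting the steps.** It remains to bound the time of Clear.

**Claim 3.5.** *One call of Sweep, excluding its recursive calls, processes at most $2MQ$ affine tests and at most $2M\rho$ other tests.*

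*Proof.* To a processed node $\nu$ with a test of length $\lambda$, assign the interval $[e(\nu)-\lambda,e(\nu))\subseteq[0,2)$. Fix a number $t$ covered by such an interval. Consider the first moment at which a node with $e(\nu)>t$ is chosen. At that moment all listed inner nodes have $e(\nu)>t$.

The intervals of nodes processed earlier do not contain $t$. Neither do the intervals of proper descendants of the listed nodes. So $t$ lies in at most $M$ intervals, and the processed tests have total length at most $2M$. □

Put $s:=r+1$, and note that $s\le2q$.

**Claim 3.6.** *One call of Clear in dimension $j$, excluding its consultations, processes $O^*(qs^{j-1})$ tests. It calls Split $O^*(qs^{j-2})$ times if $j\ge2$, and $O^*(1)$ times if $j=1$.*

*Proof.* Call a variety *active* in Sweep$(P)$ if it is a positive-dimensional irreducible component of the complex zero set of $P$, and it meets $R$ when the call starts.

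After (a), the set $W\cap Z(p)$ is empty or infinite, because $R$ is open in $F$. Hence every call has an active variety. When a call returns, its active varieties miss $R$ from then on. The calls in which a given variety is active are therefore nested, and there are at most $N+1$ of them.

Let $\delta_i$ be the total degree of the distinct varieties of codimension $i$ that are ever active. Then $\delta_0=1$. Let $X'\ne\mathbb C^j$ be such a variety, and let Sweep$(P\cup\{p\})$ be the outermost call in which it is active. It lies in a component $X$ that is active in the parent call, and $X\ne X'$. By the maximality of $X'$, the polynomial $p$ does not vanish identically on $X$, and $X'$ is a component of $X\cap\{p=0\}$.

Each $X$ is active in at most $N+1$ calls, and each of these makes at most $2M\rho$ recursive calls. By (F4),
$$\delta_{i+1}\le(N+1)\cdot2M\rho\cdot2D\cdot\delta_i=O(sD^{3k+2})\,\delta_i .$$
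Thus $\delta_i=O^*(s^i)$. It follows that there are $O^*(s^{j-1})$ calls of Sweep, and Claim 3.5 gives the bound on tests. Step 2 accounts for $O^*(s^{j-1})$ calls of Split.

Only $O^*(s^{j-2})$ calls of Sweep have an active variety of dimension at least two, and there are none if $j=1$. In (b) they call Split $O^*(qs^{j-2})$ times.

In any other call, $W$ lies in the union of the active curves and finitely many points. When (b) calls Split$(p)$, the set $W\cap Z(p)$ is infinite. So $p$ vanishes identically on an active curve that still meets $R$. After the split, this curve misses $R$. There are therefore at most $\delta_{j-1}=O^*(s^{j-1})$ such splits altogether. Since $s\le2q$, the claim follows. □

**Implementing the steps.** We must check that algebraic numbers do not accumulate. By a *root* we mean a real root of a nonzero polynomial over $E$ of degree $O^*(1)$. We maintain that $\beta$, when finite, lies in a field generated over $E$ by at most two roots. In formulas, we replace $P$ by the sum of the squares of its members.

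- Split consults flats over $E$, and all cuts are over $K$. So $\Delta$ stays over $E$, and any new value of $\beta$ lies in $E$.
- In (a), the set of first coordinates of the isolated points is defined by a formula over $E$ with two quantifier blocks. It has at most $M$ elements. By (F2) and (F3), they are roots and can be listed. The same holds for the second coordinates. We apply Remove to all combinations, of which there are at most $M^2$.
- The first consultation in Remove$(u)$ leaves $\beta$ unchanged or puts it in $E(u)$. The point $u'$ is computed in the field of the resulting $\beta$. So the second consultation keeps $\beta$ in that field.
- In Step 3, both $V$ and $\varphi$ are defined over $E$, without reference to the old $\beta$. Applying (F2) to the formula $\exists v\in V:\varphi(v)>t$, we obtain the new $\beta$ as a root, or find that it is infinite.

Comparing an old and a new value involves at most four roots. By (F3), every field operation above costs $O^*(1)$ operations in $E$. This includes each operation in the base field of a consulted flat.

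For (c), every point of $W$ reaches exactly one of the at most $M+2$ listed nodes. It reaches $\nu$ if and only if it takes the branch towards $\nu$ wherever the path to $\nu$ separates from the path to another listed node. So (c) needs only $O(M)$ existential sentences with $O(M)$ conditions each. By (F2), these and the decisions in (b) and Step 3 cost $O^*(1)$. The test or cut of a listed node can be generated from the root in time $O^*(T)$.

Finally, let $t_j$ be the number of operations in $E$ used by Clear in dimension $j$. We have $t_0=O^*(T)$ and $t_1=O^*(qT)$. For $j\ge2$, Claims 3.2, 3.3 and 3.6 give
$$t_j=O^*\big(qs^{j-2}\,t_{j-1}+qs^{j-1}(t_{j-2}+T)\big). \tag{3}$$
Put $a_0=a_1=0$ and $a_j=a_{j-1}+j-2$, so that $a_j=\binom{j-1}2$ for $j\ge1$. We show by induction that $t_j=O(Tq^js^{a_j}D^{O((j+1)k^2)})$. Apart from powers of $D$, the first term of (3) is $Tq^js^{a_j}$. The second is of order
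$$Tq^{j-1}s^{j-1+a_{j-2}}\le2Tq^js^{j-2+a_{j-2}}\le2Tq^js^{a_j}.$$
The whole algorithm makes $O(k^2)$ outermost calls of Clear, and the theorem follows. □

## 4 Batched comparisons and additional constraints

A group of consecutive comparisons is a *batch* if all the tested numbers are computed before any of the outcomes is used.

**Theorem 4.1.** *In Theorem 3.1, let $D$ also be fixed, and suppose that the comparisons of every run form at most $\tau$ batches. Then the running time can be made*
$$O\big(T(\tau\log 2q)^{\binom k2+1}\big).$$

*Proof.* The tests of the cut tree also form $\tau$ batches. We change Step 1 of Sweep so that all listed nodes advance by one batch at a time. Their next batches contain $O(q)$ polynomials in all. Call one of them *unresolved* for $R$ if it vanishes at some but not all points of $R\cap Z(P)$. A resolved polynomial stays resolved as $R$ shrinks.

On the currently unresolved polynomials, consider the following set system. Each region $R'$ defined by $2k+11$ strict affine inequalities contributes the set of polynomials that are unresolved for $R'$. Membership is a semialgebraic condition of bounded complexity on the coefficients of $R'$. So the traces of the system on any $n$ elements can be listed in time $n^{O(1)}$ [15].

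For a set system with this property, one can find in deterministic linear time a *net*: a subset of constant size that meets every set containing more than half of the elements [4].

Apply (a) and (b) to each member of a net, treating all tests as non-affine. The members of the net become resolved. The polynomials that are still unresolved form a set of the system that misses the net, so their number has at least halved. After $O(\log 2q)$ repetitions, all are resolved. We then advance through the batch using (c) alone, in time $O(T)$.

Thus a call of Sweep executes (a) and (b) only $O(q')$ times, where $q'=\tau\log2q$, and spends $O(q'T)$ further time. Claim 3.6 and recurrence (3) now hold with both $q$ and $s$ replaced by $q'$. Since $k+\binom{k-1}2=\binom k2+1$, the bound follows. □

As in [8, 14], duality turns additional constraints into additional variables.

**Theorem 4.2.** *Let $\{x:Ax\le b\}$ be a nonempty pointed polyhedron, and let $C$ have a fixed number $k$ of rows. Suppose that an algorithm returns, for every $w$, a vertex maximizing $wx$ or an extreme ray $x$ with $wx>0$. Suppose also that it has type $(T,q,r,D)$ when run on $w=c-yC$. If $\max\{cx:Ax\le b,\ Cx\le e\}$ has an optimal solution, then one can be found within the time bound of Theorem 3.1.*

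*Proof.* Put $f(y)=-ye-\sup\{(c-yC)x:Ax\le b\}$ for $y\ge0$, and $f(y)=-\infty$ otherwise. By linear programming duality, the required optimum is $-f^*$.

Test the signs of the coordinates of $y$ before running the algorithm. The proof of Lemma 2.4 then gives a cut tree for $f$. A vertex $x$ supplies the value cut $-cx+y(Cx-e)$. The domain cuts are the coordinates $y_i$ and the functions $(yC-c)x$ for extreme rays $x$.

Every combined value cut therefore has the form $-cx+y(Cx-e+\mu)$ with $Ax\le b$ and $\mu\ge0$. The proof of Theorem 3.1 produces one that is identically $f^*$. Its vector $x$ satisfies $Cx\le e$ and $cx=-f^*$. □

We do not know the best possible exponent for algorithms of bounded degree when $k\ge3$.

## References

[1] P. K. Agarwal, M. Sharir. *Efficient algorithms for geometric optimization.* ACM Computing Surveys 30 (1998) 412–458.

[2] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd edition, Springer, 2006.

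[3] B. Chazelle, H. Edelsbrunner, L. J. Guibas, M. Sharir. *A singly exponential stratification scheme for real semi-algebraic varieties and its applications.* Theoretical Computer Science 84 (1991) 77–105.

[4] B. Chazelle, J. Matoušek. *On linear-time deterministic algorithms for optimization problems in fixed dimension.* Journal of Algorithms 21 (1996) 579–597.

[5] E. Cohen, N. Megiddo. *Maximizing concave functions in fixed dimension.* In Complexity in Numerical Optimization, World Scientific, 1993.

[6] D. Fernández-Baca. *On nonlinear parametric search.* Algorithmica 30 (2001) 1–11.

[7] J. Heintz. *Definability and fast quantifier elimination in algebraically closed fields.* Theoretical Computer Science 24 (1983) 239–277.

[8] A. Jüttner. *Optimization with additional variables and constraints.* Egerváry Research Group, Technical Report TR-2001-17.

[9] Y. Li, J. Tang, C. Fang. *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.* arXiv:2612.15390, 2026.

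[10] N. Megiddo. *Combinatorial optimization with rational objective functions.* Mathematics of Operations Research 4 (1979) 414–424.

[11] N. Megiddo. *Linear programming in linear time when the dimension is fixed.* Journal of the ACM 31 (1984) 114–127.

[12] S. Meiser. *Point location in arrangements of hyperplanes.* Information and Computation 106 (1993) 286–303.

[13] J. Milnor. *On the Betti numbers of real varieties.* Proceedings of the AMS 15 (1964) 275–280.

[14] C. H. Norton, S. A. Plotkin, É. Tardos. *Using separation algorithms in fixed dimension.* Journal of Algorithms 13 (1992) 79–98.

[15] J. Renegar. *On the computational complexity and geometry of the first-order theory of the reals, I–III.* Journal of Symbolic Computation 13 (1992) 255–352.

[16] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[17] S. Toledo. *Maximizing non-linear concave functions in fixed dimension.* In Complexity in Numerical Optimization, World Scientific, 1993. Preliminary version in FOCS 1992.

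[18] C.-K. Yap. *Symbolic treatment of geometric degeneracies.* Journal of Symbolic Computation 10 (1990) 349–370.
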